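# Multi-Sheeted Backstepping for Safe Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping builds a safe and stabilizing controller for a cascade from one for its top-level model. We ask whether the top-level controller is needed. We answer this for smooth, fully actuated cascades with unbounded inputs whose position must remain in an open set $\Omega\subseteq\mathbb R^n$. A compact set of initial positions, with any prescribed bound on the initial velocity, can be safely stabilized by smooth static feedback if and only if it can be contracted to the goal within $\Omega$. The top-level model instead requires the set to lie in an embedded ball. The two conditions agree for $n\le2$, but differ already for a point mass avoiding one pillar in $\mathbb R^3$. We close the gap by backstepping from an immersed ball whose sheets are distinguished by velocity, which yields compatible Control Lyapunov and Control Barrier Functions. When $\Omega$ is the interior of a compact smooth domain, we further prove that a single smooth controller safely stabilizes all initial states if and only if $\Omega$ is contractible.

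## I. Introduction

Safety constraints usually concern position, while inputs act through one or more integrators. Control Barrier Functions (CBFs) [1] have been adapted to this setting by differentiating the constraint [2] and by tracking a safe velocity [3]. Taylor, Ong, Molnar and Ames [4] use backstepping. Their main result converts a top-level controller that is both safe and stabilizing into a jointly feasible Control Lyapunov Function (CLF) and CBF for the cascade. Relatedly, Kvalheim [5] shows that fully actuated second-order systems on compact manifolds can asymptotically reproduce any smooth first-order dynamics.

Less is known in the reverse direction. Coron and Praly [6] showed that adding an integrator can create local stabilizability for systems $\dot x=f(x,u)$. Under full actuation there is no local difficulty, and the obstructions are topological. Regions of attraction are diffeomorphic to Euclidean space [7]. Global stabilization requires a contractible configuration space, even with added velocity or controller states [8], [9]. Further necessary conditions for safety appear in [10], [11], and the converse theorems of [12] produce certificates once suitable controllers are given. To our knowledge, the contractibility obstruction has not been shown to be the only one.

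The difficulty is that a contraction is only a continuous motion plan, as in [13]. Its paths may cross, whereas the trajectories of a static feedback may not. We show that the velocity always provides enough room to separate them.

This paper determines when a fully actuated cascade can be safely stabilized from a given compact set of positions, and extends backstepping to cover all such cases. Section III constructs a CLF and CBF from a top-level design with several sheets. Section IV shows that the sheets can be given distinct velocities. Section V contains the main result, and Section VI its global counterpart. Section VII gives examples with no top-level controller. In one of them, every certified safe set has a disconnected set of velocities at some position.

## II. Background

In this section we fix the problem and recall two results from topology.

Let $\Omega\subseteq\mathbb R^n$ be open, with goal $0\in\Omega$. Consider the system:
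$$\dot x=f_0(x)+g_0(x)\xi,\qquad \dot\xi=f_1(x,\xi)+g_1(x,\xi)u, \tag{1}$$
with $x\in\Omega$, $\xi\in\mathbb R^n$ and unconstrained input $u$. Throughout, the data are smooth ($C^\infty$), $f_0(0)=0$, $g_0$ is invertible and $g_1$ has full row rank. The *top-level model* is the first equation with $\xi$ as its input.

We may take $\dot x$ as a coordinate in place of $\xi$ and use the pseudo-inverse of $g_0g_1$. This turns (1) into the double integrator:
$$\dot x=\xi,\qquad\dot\xi=u. \tag{2}$$
The transformation preserves $x$, the origin and compactness, so we carry out all constructions for (2).

### A. Safe Stabilization

**Definition 1** (*Safe Stabilization*). A locally Lipschitz controller, defined on an open subset of $\Omega\times\mathbb R^n$, *safely stabilizes* a set $S$ if the origin is asymptotically stable and its region of attraction contains $S$. In particular, solutions from $S$ satisfy $x(t)\in\Omega$ for all $t\geq0$. For the top-level model, $\Omega$ replaces $\Omega\times\mathbb R^n$.

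**Definition 2** (*Certificate*). A *certificate* consists of a smooth positive definite function $V$ and a smooth controller $k$ on an open neighborhood $\mathcal D\subseteq\Omega\times\mathbb R^n$ of the origin. We require that $\mathcal C=\{V\le1\}$ be compact and that, under $k$, $\dot V\le-\gamma V$ on $\mathcal C$ for some $\gamma>0$.

With $h=1-V$, a certificate gives $\dot h\geq\gamma(1-h)>-\alpha(h)$ on $\mathcal C$ for every extended class $\mathcal K_\infty$ function $\alpha$. Thus $V$ is a CLF, $h$ is a CBF, one controller serves both, and it safely stabilizes $\mathcal C$. Unlike [4], we impose the inequalities only on $\mathcal C$.

### B. Embedded and Immersed Balls

**Theorem 1** ([7]). *The region of attraction of an asymptotically stable equilibrium of a locally Lipschitz vector field on an open subset of $\mathbb R^d$ is diffeomorphic to $\mathbb R^d$.*

Hence the top-level model can safely stabilize a set $K\ni0$ exactly when $K$ lies in an open subset of $\Omega$ diffeomorphic to $\mathbb R^n$. For sufficiency, transport the vector field $\dot z=-z$ to that subset.

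**Theorem 2** ([14], [15], [16, §7.2]). *Let $N\subset\mathbb R^n$ be a compact smooth domain with connected complement. If a continuous map $\Phi:\mathbb R^n\to\Omega$ is the identity near $N$, then there is a local diffeomorphism $\pi:\mathbb R^n\to\Omega$ that is the identity near $N$.*

This is the relative h-principle for immersions of open manifolds, applied to $\Phi$ with the identity matrix as formal derivative.

## III. Multi-Sheeted CBF Backstepping

In this section we backstep from a top-level design that may prescribe several velocities at one position.

Let $\pi:\mathbb R^n\to\Omega$ be a local diffeomorphism that is the identity near $0$, and let $B=\{|z|\le r\}$. The finitely many points of $B\cap\pi^{-1}(x)$ are the *sheets* over $x$. Since $\pi$ is locally injective, the following set is compact:
$$P=\{(z,z')\in B\times B \mid z\ne z',\ \pi(z)=\pi(z')\}.$$
With $A(z)=D\pi(z)^{-1}$, the map $\Pi(z,\xi)=(\pi(z),\xi)$ carries the system:
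$$\dot z=A(z)\xi,\qquad\dot\xi=u \tag{3}$$
to (2). For a function $V_0(z)$, write $p=A^\top\nabla V_0$, so that $\dot V_0=p\cdot\xi$.

**Definition 3** (*Design*). Smooth maps $V_0:\mathbb R^n\to\mathbb R$ and $k_0:\mathbb R^n\to\mathbb R^n$ form a *design* if $V_0=|z|^2$ and $k_0=-\lambda z$ near $0$ for some $\lambda>0$, and:
$$\tfrac12|z|^2<V_0(z)<2|z|^2,\qquad p(z)\cdot k_0(z)<0 \tag{4}$$
for all $z\in B\setminus\{0\}$. A *crossing* is a pair $(z,z')\in P$ with $k_0(z)=k_0(z')$. It lies *over* $\pi(z)$.

For example, $V_0=|z|^2$ and $k_0=-D\pi(z)z$ form a design. A design remains one under sufficiently $C^1$-small perturbations supported in a fixed compact set that avoids $0$.

Let $c=r^2/2$. Given a design and a smooth function $\varrho>0$, define:
$$\tilde V(z,\xi)=\frac{V_0(z)}{c}+\frac{|\xi-k_0(z)|^2}{\varrho(z)^2}. \tag{5}$$

**Theorem 3.** *Suppose that:*
$$|k_0(z)-k_0(z')|>\varrho(z)+\varrho(z')\quad\text{for all }(z,z')\in P. \tag{6}$$
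*Then (2) has a certificate with $\mathcal C=\Pi(\tilde{\mathcal C})$, where $\tilde{\mathcal C}=\{(z,\xi)\mid z\in B,\ \tilde V(z,\xi)\le1\}$. On $\mathcal C$, its CBF is:*
$$h(x,\xi)=\max_{z\in B\cap\pi^{-1}(x)}\big(1-\tilde V(z,\xi)\big). \tag{7}$$

*Proof.* Put $m=\varrho^{-2}$, $e=\xi-k_0(z)$ and $\dot m=\nabla m\cdot A\xi$. Apply to (3) the smooth controller:
$$\tilde k=Dk_0\,A\xi-\frac{p}{2cm}-\frac{\dot m}{2m}e-\frac e2.$$
Differentiating (5) gives:
$$\dot{\tilde V}=\frac{p\cdot(k_0+e)}c+\dot m|e|^2+2m\,e\cdot(\tilde k-Dk_0A\xi)=\frac{p\cdot k_0}{c}-m|e|^2.$$
By Definition 3 and compactness, $p\cdot k_0\le-\gamma V_0$ on $B$ for some $\gamma\in(0,1]$. Hence $\dot{\tilde V}\le-\gamma\tilde V$ on $B\times\mathbb R^n$.

The set $\tilde{\mathcal C}$ is compact, and by (4) it lies in $\operatorname{int}B\times\mathbb R^n$. Its points satisfy $|e|\le\varrho$, so (6) makes $\Pi$ injective on it. A local diffeomorphism that is injective on a compact set is injective on a neighborhood of that set. Take such a neighborhood within $\operatorname{int}B\times\mathbb R^n$, and transport $\tilde V$ and $\tilde k$ by $\Pi$ to obtain the certificate. At each point of $\mathcal C$ exactly one term in (7) is nonnegative, which proves the formula. ∎

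*Remark 1.* For $\pi$ the identity and constant $\varrho^2=2\mu$, (7) is the backstepping CBF of [4]. In general, each velocity slice $\mathcal C_x=\{\xi\mid(x,\xi)\in\mathcal C\}$ is a finite disjoint union of balls. The controller needs no memory, because the ball containing $\xi$ identifies the sheet.

## IV. Removal of Crossings

In this section we show that crossings, which are the only obstacle to (6) for small $\varrho$, can be eliminated. We slide each one along an arc until one of its sheets leaves $B$. Pushing double points off a manifold is a classical device [14]. Here it must be done with $\pi$ fixed and without losing (4).

**Lemma 1.** *Let $n\geq3$, and let $E\subset\mathbb R^n$ be compact, possibly empty, with connected complement. Given a design with no crossing over $E$, there is a design with no crossings at all and the same values of $k_0$ on $\pi^{-1}(E)$.*

*Proof.* *Step 1: General position.* The points involved in crossings form a compact set. It avoids $\pi^{-1}(E)$ by assumption, and it avoids $0$ because $0$ is the only zero of $k_0$ in $B$. Take a compactly supported cutoff $\chi$ that equals $1$ on a neighborhood $U$ of this set and vanishes near $\{0\}\cup\pi^{-1}(E)$. Replace $k_0$ by $k_0+\chi q$, where $q$ is a small polynomial map of degree at most two. By compactness of $P$, all crossings remain in $U\times U$.

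The values of $q$ at three distinct points can be prescribed independently. The pairs, and the triples, of distinct points of $U$ with a common image form $n$-dimensional manifolds. By parametric transversality, almost every $q$ has two properties:

- the zeros of $k_0(z)-k_0(z')$ on the manifold of pairs are nondegenerate;
- no triple has a common value of $k_0$.

There are then finitely many crossings. It suffices to remove one without creating others and without changing $k_0$ near the rest.

*Step 2: An exit arc.* Fix a crossing $(z_1,z_2)$ over $x_0$. Choose a smooth embedded arc in $\mathbb R^n\setminus E$ from $x_0$ to a point outside $\pi(B)$. After its start, let it avoid $0$ and all points over which crossings lie.

Lift the arc through $\pi$ from $z_1$ and from $z_2$. A lift can be continued as long as it stays in the compact set $B$, so some lift meets $\partial B$. Truncate the arc at the first such time and call it $\beta$. Label the lifts so that the first ends on $\partial B$.

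The lifts are disjoint and lie in $B\setminus\{0\}$. On an open neighborhood $T\subset\Omega\setminus E$ of $\beta$, they extend to local inverses $\sigma_1,\sigma_2$ of $\pi$ with disjoint images avoiding $0$. Write $k_i=k_0\circ\sigma_i$, $p_i=p\circ\sigma_i$ and $d=k_1-k_2$. After shrinking $T$, the only zero of $d$ is $x_0$.

*Step 3: A common descent direction.* Add to $V_0$ the function $b\cdot\pi(z)$, multiplied by a cutoff that is compactly supported in $\sigma_1(T)$ and equals $1$ near $\sigma_1(\beta)$. Along $\beta$ this adds the vector $b$ to $p_1$ and leaves $p_2$ unchanged. The set:
$$\{-p_1(x)-tp_2(x)\mid x\in\beta,\ t\geq0\}$$
has two parameters, so it has measure zero in $\mathbb R^n$. Choose a small $b$ outside it. The new $p_1$ and $p_2$ are never opposite along $\beta$, so the field $v=-p_1/|p_1|-p_2/|p_2|$ satisfies:
$$p_1\cdot v<0,\qquad p_2\cdot v<0 \tag{8}$$
along $\beta$.

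We next arrange that, for $x\in\beta$ and every sheet $z$ over $x$ other than $\sigma_1(x)$ and $\sigma_2(x)$:
$$k_0(z)\ne k_i(x)+tv(x)\quad\text{for all }t\geq0,\ i=1,2. \tag{9}$$
For $t=0$ this follows from Step 1 and the choice of $\beta$. For $t>0$, add a constant vector to $v$. The constants that violate (9) have the form $(k_0(z)-k_i(x))/t-v(x)$, where $x=\pi(z)$ and $z$ ranges over $\pi^{-1}(\beta)$, which has dimension at most one. They form a set of measure zero, so some small constant gives both (8) and (9).

These conditions persist near $\beta$. For (9), note that the other sheets lie in the compact set $B\setminus(\sigma_1(T)\cup\sigma_2(T))$, and that only bounded $t$ matter because $v\neq0$. Shrink $T$ to a connected neighborhood of $\beta$ on which (8) and (9) hold.

*Step 4: Moving the crossing.* Since $\sigma_1(T)$ is open and meets $\partial B$, there is $x_1\in T$ with $\sigma_1(x_1)\notin B$. Choose a compactly supported diffeomorphism $\psi$ of $T$ with $\psi(x_1)=x_0$. Let $\eta:T\to[0,1]$ be a compactly supported cutoff equal to $1$ on the support of $\psi$. Redefine $k_0$ on $\sigma_1(T)$ and $\sigma_2(T)$ through:
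$$\hat k_1=k_1+(d\circ\psi-d)+M\eta v,\qquad \hat k_2=k_2+M\eta v.$$
The difference is $d\circ\psi$. It vanishes only at $x_1$, where there is no crossing because $\sigma_1(x_1)\notin B$.

Off the support of $\psi$, we have $\hat k_i=k_i+tv$ with $t\geq0$. There (8) preserves (4), and (9) excludes crossings with other sheets. On the support of $\psi$, a large $M$ gives $p_i\cdot\hat k_i<0$ and makes $|\hat k_i|$ exceed the old value of $\max_B|k_0|$, with the same consequences. By (9), the remaining crossings involve no point of $\sigma_1(T)\cup\sigma_2(T)$, so $k_0$ is unchanged near them. Induction completes the proof. ∎

## V. Joint CLF and CBF Synthesis

In this section we prove that multi-sheeted backstepping succeeds whenever any locally Lipschitz controller does. A set $K\subset\Omega$ is *contractible in $\Omega$* if the inclusion $K\to\Omega$ is homotopic to a constant map. The set $K$ itself need not be contractible.

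**Theorem 4.** *Let $K\subset\Omega$ be compact with $0\in K$. For the system (1), the following are equivalent.*

1. *$K$ is contractible in $\Omega$.*
2. *There is a local diffeomorphism $\pi:\mathbb R^n\to\Omega$ that is the identity near $K$.*
3. *For every $R\geq0$ there is a certificate with $h>0$ on $K\times\{|\xi|\le R\}$.*
4. *Some locally Lipschitz controller safely stabilizes $K\times\{0\}$.*

*In the coordinates (2), the certificate can be taken of the form (7). If $n\le2$, these conditions also imply that the top-level model can safely stabilize $K$.*

*Proof.* The implication 3 ⇒ 4 is immediate, and 2 ⇒ 1 follows from the homotopy $\pi((1-t)x)$. For 4 ⇒ 1, convergence is uniform on the compact set $K\times\{0\}$. The positions therefore move continuously within $\Omega$ into a small ball about $0$, where they can be contracted linearly.

*1 ⇒ 2.* Let $H$ be a homotopy from the inclusion of $K$ to a constant $y$. By Tietze's theorem, extend it to $H:\mathbb R^n\times[0,1]\to\mathbb R^n$ with $H(x,0)=x$ and $H(x,1)=y$. Some open $U\supset K$ has $H(U\times[0,1])\subset\Omega$. Choose a compact smooth domain $N_1\subset U$ with $K$ in its interior. Choose a continuous $\tau:\mathbb R^n\to[0,1]$ equal to $0$ near $N_1$ and to $1$ outside $U$. Then $\Phi(x)=H(x,\tau(x))$ maps $\mathbb R^n$ into $\Omega$ and is the identity near $N_1$.

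Let $N$ be the union of $N_1$ and the bounded components of its complement. Since $\Phi$ is the identity on $\partial N$, it has Brouwer degree one over every interior point of $N$. Hence $N\subseteq\Phi(N)\subset\Omega$, and we may redefine $\Phi$ to be the identity on $N$.

For $n\geq3$, Theorem 2 now gives $\pi$, equal to the identity near $N$. For $n\le2$, the set $N$ is an interval or a finite disjoint union of discs, lying in the connected subset $\Phi(\mathbb R^n)$ of $\Omega$. Joining the discs by thin bands and thickening gives a smooth closed ball in $\Omega$ with $N$ in its interior. Compressing the exterior of this ball into a collar gives an injective $\pi$. This also proves the last assertion of the theorem.

*1 ⇒ 3.* Take $N$ and $\pi$ as above, and choose $r$ with $N\subset\{|z|<r/3\}$. There is a design without crossings, by Lemma 1 with $E=\emptyset$. For $n\le2$, injectivity of $\pi$ replaces each use of the lemma.

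We first slow the design down on $N$. Let $N'\subset B$ be an open neighborhood of $N$ on which $\pi$ is the identity. The other sheets over $N$ form the compact set:
$$N^*=(B\cap\pi^{-1}(N))\setminus N',$$
which avoids $0$. Choose $\varepsilon>0$ with $|k_0|>4\varepsilon$ on $N^*$. Multiply $k_0$ by a smooth positive function that equals $1$ outside $N'$ and is a small constant near $N$, so that:
$$|k_0|<\varepsilon\ \text{ on }N,\qquad|k_0|>4\varepsilon\ \text{ on }N^*. \tag{10}$$
The result is a design with no crossing over $N$. Lemma 1 with $E=N$ removes any new crossings and preserves (10).

By compactness of $P$, there is $\delta\in(0,\varepsilon)$ with $|k_0(z)-k_0(z')|>2\delta$ on $P$. Choose a smooth $\varrho:\mathbb R^n\to[\delta,2\varepsilon]$ equal to $2\varepsilon$ on $K$ and to $\delta$ outside $N$. If neither point of a pair in $P$ lies in $N$, then (6) holds by the choice of $\delta$. If $z\in N$, then $z'\in N^*$, and:
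$$|k_0(z)-k_0(z')|>3\varepsilon>\varrho(z)+\varrho(z').$$
Thus (6) holds. For $z\in K$, (4) and (10) give $\tilde V(z,0)\le\frac49+\frac14<1$.

Finally, multiplying both $k_0$ and $\varrho$ by $s>0$ preserves (4) and (6), and replaces $\tilde V(z,\xi)$ by $\tilde V(z,\xi/s)$. For large $s$ this is less than $1$ on $K\times\{|\xi|\le R\}$. Theorem 3 gives the certificate. ∎

**Corollary 1.** *Every compact subset of $\Omega\times\mathbb R^n$ can be safely stabilized for (1) if and only if $\Omega$ is contractible.*

*Proof.* By Theorem 4, the first property says that every compact subset of $\Omega$ is contractible in $\Omega$. This holds if $\Omega$ is contractible. Conversely, it makes $\Omega$ connected with trivial homotopy groups, hence contractible by Whitehead's theorem. ∎

**Corollary 2.** *The equivalences in Theorem 4 hold for every chain $x^{(j)}=u$ with $j\geq2$, where $\xi$ denotes $(\dot x,\dots,x^{(j-1)})$.*

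*Proof.* Only 1 ⇒ 3 needs an argument. Given a certificate $(V,k)$ for order $j$, ordinary Lyapunov backstepping [4, Sec. II] makes $V+|x^{(j)}-k|^2/(2\mu)$ the function of a certificate for order $j+1$. For large $\mu$ it is less than $1$ on the prescribed compact set. ∎

*Remark 2.* Integrators beyond the first therefore do not enlarge the class of admissible sets $K$. Neither do dynamic or time-varying controllers whose solutions depend continuously on the initial position and converge uniformly on $K$, since the proof of 4 ⇒ 1 applies to them.

## VI. Global Safe Stabilization

In this section we seek one controller for all initial states. Let $h_0:\mathbb R^n\to\mathbb R$ be smooth, with $\mathcal C_0=\{h_0\geq0\}$ compact and $\nabla h_0\neq0$ on $\{h_0=0\}$. Let $\Omega=\{h_0>0\}$ contain $0$.

We use the fact, familiar from [17], that a contractible manifold can become a ball after multiplication by a disc. Two components of the velocity will play the role of the disc.

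**Theorem 5.** *For such $\Omega$, a smooth controller for (1) safely stabilizes all of $\Omega\times\mathbb R^n$ if and only if $\Omega$ is contractible.*

*Proof.* Necessity follows from Corollary 1, so let $\Omega$ be contractible. If $n\le3$, then $\partial\mathcal C_0$ is a sphere by duality, and $\mathcal C_0$ is a ball by the Schoenflies–Alexander theorem. A proportional-derivative law in coordinates $\Omega\cong\mathbb R^n$ then suffices.

Let $n\geq4$. Split $x=(x',x'')$ and $\xi=(\xi',\xi'')$ in $\mathbb R^2\times\mathbb R^{n-2}$. Subscripts on $F$ will denote partial gradients.

*Step 1: A function with one critical point.* The function $G(x,w)=1/h_0(x)+|w|^2$ is proper on $\Omega\times\mathbb R^2$ and has a compact critical set. A sufficiently large sublevel set $W$ is therefore a deformation retract of $\Omega\times\mathbb R^2$, and so is contractible. Its boundary is a union of copies of $\mathcal C_0\times S^1$ and $\partial\mathcal C_0\times D^2$, glued along the connected set $\partial\mathcal C_0\times S^1$. By van Kampen's theorem, $\partial W$ is simply connected.

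Removing a small round ball about the origin from $W$ leaves a simply connected h-cobordism of dimension $n+2\geq6$. By Smale's theorem [18, Thm. 9.1], such a cobordism is diffeomorphic to a product. Hence there is a smooth proper $F:\Omega\times\mathbb R^2\to[0,\infty)$ whose only critical point is $0$, with $F=|x|^2+|w|^2$ near $0$ and $F=G$ outside a compact set.

*Step 2: General position.* Let $Z=\{F_w=0,\ F_{x''}=0\}$, with slices $Z_x\subset\mathbb R^2$. The projection $Z\to\Omega$ is proper, and $F_{x'}\ne0$ on $Z\setminus\{0\}$. We claim that small compactly supported perturbations of $F$ away from $0$ achieve:
$$Z_0=\{0\},\qquad 0\notin\operatorname{conv}\{F_{x'}(x,w)\mid w\in Z_x\}\ \text{ for }x\ne0. \tag{11}$$
Such perturbations preserve the properties obtained in Step 1.

First add a small generic linear function, cut off around the compact set $\{0\}\times(Z_0\setminus\{0\})$. Membership in $Z_0$ imposes $n$ equations on two unknowns, so transversality gives $Z_0=\{0\}$. By properness, $Z_x\subseteq\{0\}$ for $x$ near $0$. The same holds near $\partial\Omega$, where $F=G$. The set $X$ of points violating the second condition in (11) is thus a compact subset of $\Omega\setminus\{0\}$.

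Next add $\chi q$, where $q$ is a small polynomial of degree at most five. The cutoff $\chi$ equals $1$ on a neighborhood $U$ of $Z\cap(X\times\mathbb R^2)$ and has compact support disjoint from $\{x=0\}$. By compactness and Carathéodory's theorem, any remaining violation involves $j\in\{2,3\}$ distinct points $(x,w_i)\in U$ of the new set $Z$, together with positive weights satisfying:
$$\textstyle\sum_it_i=1,\qquad\sum_it_iF_{x'}(x,w_i)=0.$$
After normalizing the weights, there are $n+3j-1$ unknowns and $jn+2$ equations, an excess of $(j-1)(n-3)>0$ equations. The gradients of $q$ at three distinct points can be prescribed independently. By parametric transversality, almost every small $q$ leaves no solution. This proves (11).

*Step 3: A shift of the velocity.* There is a smooth $a:\Omega\to\mathbb R^2$, equal to $-x'$ near $0$, such that:
$$F_{x'}\cdot(w+a(x))<0\quad\text{on }Z\setminus\{0\}. \tag{12}$$
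Indeed, over a neighborhood of $0$ we have $Z=\{w=0,\ x''=0\}$, and $a=-x'$ works there. For $x\ne0$, (11) gives a vector having negative inner product with $F_{x'}$ on the compact slice $Z_x$. A large multiple of it satisfies (12) over $x$, and over nearby points by properness. Since (12) is convex in $a$, a partition of unity joins these choices.

*Step 4: Backstepping.* There is a smooth function $\kappa(x,w)\geq1$ such that:
$$Q:=F_{x'}\cdot(w+a)-\kappa\big(|F_{x''}|^2+|F_w|^2\big)<0$$
away from the origin. Near the origin any $\kappa\geq1$ works, by direct computation. Near the rest of $Z$ any $\kappa\geq1$ works by (12), and near any other point a large constant works. A partition of unity again joins these choices.

Use the global coordinates $(x,w,e)$, where $w=\xi'-a(x)$ and $e=\xi''+\kappa F_{x''}$. The input can assign $\dot w$ and $\dot e$ freely. Set:
$$\dot w=-\kappa F_w,\qquad\dot e=-F_{x''}-e.$$
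Then $V=F+|e|^2/2$ is positive definite and proper on $\Omega\times\mathbb R^n$, and $\dot V=Q-|e|^2<0$ away from the origin. Lyapunov's theorem completes the proof. ∎

## VII. Examples

We close with two problems that are solvable for the cascade but not for its top-level model.

**Example 1.** Consider (2) in $\mathbb R^3$ with one pillar, so that $\Omega=\{x_1^2+x_2^2>1\}$. For convenience, place the goal at $(4,0,0)$. Cylindrical coordinates give the covering map:
$$\pi(\theta,\rho,y)=(\rho\cos\theta,\rho\sin\theta,y),$$
defined on $\tilde\Omega=\mathbb R\times(1,\infty)\times\mathbb R$. Let $\Gamma$ be the boundary of the twisted disc:
$$\Sigma=\big\{(\theta,\ 3+s\cos\tfrac\theta4,\ s\sin\tfrac\theta4)\ \big|\ \tfrac{\theta^2}{16}+s^2\le1\big\},$$
and let $K=\pi(\Gamma)$. This is a Whitehead curve around the pillar, and the following linking computation is classical [19].

Let $\Sigma'$ and $\Gamma'$ be the translates of $\Sigma$ and $\Gamma$ by $2\pi$ in $\theta$. At each $\theta$ the cross-sections of $\Sigma$ and $\Sigma'$ are perpendicular, so the discs meet only where $s=0$. Thus $\Gamma'$ meets $\Sigma$ exactly once, transversally, at the interior point with $\theta=2\pi-4$. The curves $\Gamma$ and $\Gamma'$ are therefore disjoint and have linking number $\pm1$. Farther translates miss $\Gamma$ because $4\pi>8$, so $\pi$ is injective on $\Gamma$.

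Since $\tilde\Omega$ is convex, $K$ is contractible in $\Omega$, and Theorem 4 applies. Here a controller can also be written down. With $\zeta=(\theta,\rho-4,y)$, impose $\ddot\zeta=-\zeta-2\dot\zeta$. The solutions from rest on $\Gamma$ are $\zeta(t)=(1+t)e^{-t}\zeta(0)$.

Suppose two distinct states on these solutions project to the same $(x,\dot x)$. Their angles differ by $2\pi$ and lie in $[-4,4]$, so they have opposite signs. Since $\dot\theta=-t\theta/(1+t)$, equal angular velocities force both states to be initial states. This contradicts injectivity on $\Gamma$. The projection is thus injective on the compact union of these solutions, and the law descends to a smooth static controller on a neighborhood of its image.

The sign of $\dot\theta$ records which way the system is going around the pillar. The next result shows that some splitting of the velocities is unavoidable.

**Proposition 1.** *In Example 1, the top-level model cannot safely stabilize $K$. Moreover, let any controller safely stabilize $K\times\{0\}$. Let $\mathcal C$ be a forward invariant subset of its region of attraction that contains $K\times\{0\}$ and a neighborhood of the goal state. Then some slice $\mathcal C_x$ is disconnected.*

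*Proof.* The region of attraction is simply connected by Theorem 1. On it, the position map lifts to a continuous map $L$ into $\tilde\Omega$ with $L(K\times\{0\})=\Gamma$.

If all slices were connected, $L$ would be constant on each of them. Then $L(\mathcal C)$ would meet each fiber of $\pi$ at most once. Since it contains $\Gamma$, it would miss $\Gamma'$. But $K\times\{0\}$ contracts within $\mathcal C$, by flowing into a small ball about the goal state. Hence $\Gamma$ would contract in $\tilde\Omega\setminus\Gamma'$, contradicting the linking number.

The same argument applies to a top-level region of attraction containing $K$, since its lift meets each fiber at most once. ∎

In particular, no set with convex velocity slices can certify safe convergence in this example. This includes the sets constructed for (2) in [2] and [4].

**Example 2.** Mazur [17] constructed a compact contractible 4-manifold whose boundary is not simply connected and whose product with an interval is a 5-ball. Its double is $S^4$, so it embeds as a smooth domain $\mathcal C_0\subset\mathbb R^4$. The interior $\Omega$ is not simply connected at infinity, and so is not diffeomorphic to $\mathbb R^4$. By Theorem 1, no top-level controller safely stabilizes $\Omega$. By Theorem 5, the double integrator can be safely stabilized from every position in $\Omega$ and every velocity.

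The constraint can even be removed. The control-affine system $\dot x=\xi$, $\dot s=-s$ has state space $\Omega\times\mathbb R\cong\mathbb R^5$. It has no locally Lipschitz globally stabilizing controller, since one would stabilize all of the invariant set $\{s=0\}\cong\Omega$. After an integrator is added to each input, it has a smooth one.

## VIII. Conclusion

For smooth fully actuated cascades with unbounded inputs, a compact set of positions can be safely stabilized exactly when it contracts to the goal within the constraint set. Top-level design reaches this limit in the plane and can miss it in dimension three. Backstepping on several sheets reaches it in every dimension. The general constructions are existence proofs and give no bounds on the number of sheets or on the gains. Such bounds, and extensions to underactuated top-level models, are left open.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

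[2] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[4] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," in *Proc. IEEE Conf. Decision and Control*, 2022.

[5] M. D. Kvalheim, "Stabilizability of first-order dynamics in second-order systems," arXiv:2604.10757, 2026.

[6] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Systems Control Lett.*, vol. 17, 1991.

[7] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, vol. 3, 1967.

[8] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems Control Lett.*, vol. 39, 2000.

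[9] M.-A. Belabbas and J. Ko, "Dynamic global feedback stabilization: why do the twist?" arXiv:2404.18380, 2024.

[10] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," *J. Geom. Mech.*, vol. 14, 2022.

[11] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[12] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[13] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[14] M. W. Hirsch, "On imbedding differentiable manifolds in Euclidean space," *Ann. of Math.*, vol. 73, 1961.

[15] A. Phillips, "Submersions of open manifolds," *Topology*, vol. 6, 1967.

[16] Y. Eliashberg and N. Mishachev, *Introduction to the h-Principle*. AMS, 2002.

[17] B. Mazur, "A note on some contractible 4-manifolds," *Ann. of Math.*, vol. 73, 1961.

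[18] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton Univ. Press, 1965.

[19] D. Rolfsen, *Knots and Links*. Publish or Perish, 1976.
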